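\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}

\begin{center}
\textbf{THE UNIFORM BOUNDEDNESS PRINCIPLE WITH RESPECT TO A CONE AND APPLICATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small \textbf{Abstract:} A set is dually cone-bounded if every positive functional is bounded from below on it. We ask on which sets of positive functionals these lower bounds are automatically uniform, and we give a complete answer in every Banach lattice with order continuous norm. The sufficient condition holds in all Banach lattices. It shows that, for lattice cones, dual cone-boundedness is exactly cone-boundedness in the weak topology. For an arbitrary closed convex cone in a Banach space, we prove that weak and strong cone-boundedness agree if and only if the cone is finite dimensional modulo its lineality space. Dual and strong cone-boundedness agree if and only if it is finitely generated modulo that space, and this is also the exact condition for the dually cone-bounded sets to have an order embedding of R\aa dstr\"{o}m type into a normed space.}

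\section{Introduction and preliminaries}

By the Banach--Steinhaus theorem, a subset of a normed space is bounded as soon as every continuous linear functional is bounded on it. Vector and set optimization use one-sided versions of boundedness, relative to an ordering cone $K$, and three of them arise: $K$-boundedness for the norm topology, $K$-boundedness for the weak topology (see \cite{Luc} for both), and lower boundedness of every positive functional. The last one occurs in the study of vector variational principles (see \cite{GJN}). Durea and Stamate \cite{DS} call the sets with this property dually $K$-bounded, and they show that such sets obey conic cancellation laws and generate a R\aa dstr\"{o}m space.

It is proved in \cite{DS} that the three notions agree for finitely generated cones in finite dimension. It is also shown there that dual $K$-boundedness does not imply $K$-boundedness for the positive cone of $c_0$ or, by an example of Goossens \cite{Gos}, for the ice-cream cone. The closest general results we know are likewise negative for nonpolyhedral sets. Ernst \cite{E1,E2} proved that local polyhedrality is necessary for the automatic continuity of lower semicontinuous convex functions at a boundary point of a closed domain spanning the space. Banakh and Hetman \cite{BH} proved that a closed convex set $C$ in a Banach space fails to be polyhedral in its closed linear hull exactly when there are infinitely many points outside $C$ such that the segment joining any two of them meets $C$.

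The main purpose of this paper is to show that a uniform boundedness principle does hold for the usual infinite dimensional ordering cones, and to find its exact form. We call a set of positive functionals uniform if its elements have a common lower bound on each dually $K$-bounded set. For $K=\{0\}$, the Banach--Steinhaus theorem says that the uniform sets are the bounded ones. Our main result, Theorem \ref{main}, identifies the uniform sets in all order continuous Banach lattices. In $L^p$ with $1<p<\infty$ it reads as follows: a set of nonnegative functions in the dual space is uniform if and only if it is bounded and, for every measurable set $E$, the normalized restrictions of its elements to $E$ form a relatively compact set.

The paper is organized as follows. The remainder of this section fixes the notation. The second section determines the cones for which weak, respectively dual, cone-boundedness implies cone-boundedness. The dual case could also be derived from \cite{BH}, whereas the weak case needs a different construction. The third section contains the main result and its consequence that dual and weak cone-boundedness coincide in every normed vector lattice. The fourth section has two subsections. The first concerns scalarization, and the second decides when the R\aa dstr\"{o}m space of \cite{DS} can be normed with a closed ordering cone, and when that cone can have interior points. We finish with the questions that are left open.

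\bigskip

Throughout, $X$ is a real normed space with dual $X^*$ and closed unit ball $D_X$, and $K\subset X$ is a closed convex cone. We write
\[
K^+=\{g\in X^*\mid g(k)\geq0,\ \forall k\in K\},\qquad L=K\cap-K,
\]
and $[-e,e]=(K-e)\cap(e-K)$ for $e\in K$. For $\emptyset\neq A\subset X$ we put $m_A(g)=\inf g(A)$ and $\tilde A=\operatorname{cl}\operatorname{conv}(A+K)$. The set $A$ is called
\begin{itemize}
\item \emph{$K$-bounded} if $A\subset\ell D_X+K$ for some $\ell\geq0$;
\item \emph{weakly $K$-bounded} if for each weak neighborhood $U$ of $0$ there is $\alpha>0$ with $A\subset\alpha U+K$;
\item \emph{dually $K$-bounded} if $m_A$ is finite on $K^+$.
\end{itemize}
Each of these properties implies the next one. For a subspace $F\subset X^*$ let
\[
p_F(x)=\sup\{g(x)\mid g\in F\cap D_{X^*}\},\qquad S_F=F\cap K^+\cap D_{X^*}.
\]
The case $F=X^*$ of the following formula is \cite[Lemma 2.1]{DS}.

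\begin{lm}\label{dist}
If $F$ is finite dimensional or $F=X^*$, then
\[
\inf_{k\in K}p_F(x-k)=\sup\{-g(x)\mid g\in S_F\},\quad\forall x\in X.
\]
Hence $A$ is $K$-bounded if and only if $m_A$ is bounded from below on $S_{X^*}$, and weakly $K$-bounded if and only if $m_A$ is bounded from below on $S_F$ for each finite dimensional $F$.
\end{lm}

\pf The left-hand side is sublinear in $x$, so it is the supremum of its linear minorants. These are the linear functionals which are dominated by $p_F$ and nonpositive on $K$, that is, the elements of $-S_F$. For the last assertion, note that the sets $\{p_F<\varepsilon\}$, with $\varepsilon>0$ and $\dim F<\infty$, form a base of weak neighborhoods of $0$.\eop

\begin{df}
A set $S\subset K^+$ is uniform if $m_A$ is bounded from below on $S$ for every dually $K$-bounded set $A$. A sequence $(x_k)\subset X$ is weakly eventually positive if for each $g\in K^+$ one has $g(x_k)\geq0$ for all large $k$.
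\end{df}

The second term is borrowed from operator theory (see \cite{Gl}). Both counterexamples from \cite{DS} mentioned above are sequences of this kind.

\begin{lm}\label{test}
If $S$ is uniform and $(x_k)$ is weakly eventually positive, then there is $k_0$ such that $g(x_k)\geq0$ for all $g\in S$ and $k\geq k_0$.
\end{lm}

\pf Suppose that $g_k\in S$ and $g_k(x_k)<0$ for all $k$ in an infinite set $N$. The set $A=\{k|g_k(x_k)|^{-1}x_k\mid k\in N\}$ is dually $K$-bounded, and $m_A(g_k)\leq-k$ for $k\in N$.\eop

\section{Three notions of cone-boundedness}

To separate weak from strong $K$-boundedness, we look for points outside $K$ which no finite dimensional space of functionals can separate from $K$ infinitely often. We start with two lemmas in which no order is involved.

\begin{lm}\label{scale}
Let $W$ be a finite dimensional space of real sequences, each nonzero element of which has only finitely many zero terms. Every infinite set $N\subset\mathbb N$ contains an infinite set $N'$ for which there are $\varepsilon_n>0$ such that $\varepsilon_n/|w_n|\to0$ along $N'$, for all $w\in W\setminus\{0\}$.
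\end{lm}

\pf We use induction on $\dim W$, the case $W=\{0\}$ being trivial. Fix a norm on $W$ and let $\delta_n(w)=w_n$. Then $\delta_n\neq0$ for large $n$, and $\delta_n/\|\delta_n\|$ converges to some $\delta\neq0$ along an infinite subset of $N$. The induction hypothesis, applied to this subset and to $\ker\delta$, gives $N'$ and numbers $\varepsilon_n'$. Take $\varepsilon_n=\min\{\varepsilon_n',\|\delta_n\|/n\}$.\eop

\begin{lm}\label{stable}
Let $E$ be a Banach space and let $(f_n)\subset E^*$ be linearly independent. There are a subsequence $(f_{n_k})$ and $w^*$-neighborhoods $U_k$ of $f_{n_k}$ such that each finite dimensional subspace of $E^*$ meets only finitely many $U_k$.
\end{lm}

\pf We choose $y_1,y_2,\ldots\in E$ so that
\[
\det\big(f_{m_i}(y_j)\big)_{i,j\leq k}\neq0\quad\text{for all }k\text{ and all }m_1<\cdots<m_k.
\]
This can be done recursively. Once $y_1,\ldots,y_{k-1}$ are chosen, each of these determinants is, as a function of $y_k$, a nontrivial linear combination of the $f_{m_i}$. By Baire's theorem, countably many closed hyperplanes do not cover $E$. The $y_j$ are then linearly independent, and a nonzero element of $Y_k=\operatorname{span}\{y_1,\ldots,y_k\}$ is annihilated by at most $k-1$ of the $f_n$.

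Apply Lemma \ref{scale} successively to the spaces $\{(f_n(y))_n\mid y\in Y_k\}$, obtaining $N_1\supset N_2\supset\cdots$ and numbers $\varepsilon_n^{(k)}$. Pick $n_1<n_2<\cdots$ with $n_k\in N_k$ and let $\eta_k=\min_{i\leq k}\varepsilon^{(i)}_{n_k}$. Then $\eta_k/|f_{n_k}(y)|\to0$ for every nonzero $y\in\bigcup_iY_i$. Define
\[
U_k=\{q\in E^*\mid|(q-f_{n_k})(y_j)|<\eta_k,\ \forall j\leq k\}.
\]
A finite dimensional subspace $F\subset E^*$ annihilates some nonzero $y=\sum_{j\leq i}t_jy_j$. For all large $k$ and all $q\in U_k$,
\[
|q(y)|\geq|f_{n_k}(y)|-\eta_k\sum_{j\leq i}|t_j|>0,
\]
whence $F\cap U_k=\emptyset$.\eop

We say that $K$ is \emph{finitely generated modulo $L$} if $K=L+\sum_{i=1}^r[0,\infty)k_i$ for some $k_1,\ldots,k_r\in K$.

\begin{pr}\label{seq}
Let $X$ be a Banach space.

(i) If $(K-K)/L$ is infinite dimensional, then there is $(x_n)\subset X\setminus K$ with the following property: for each finite dimensional $F\subset X^*$ there is $n_F$ such that $g(x_n)\geq0$ for all $g\in F\cap K^+$ and $n\geq n_F$.

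(ii) If $K$ is not finitely generated modulo $L$, then $X\setminus K$ contains a weakly eventually positive sequence.
\end{pr}

\pf Given $e\in K\setminus L$, let $E=\bigcup_{\lambda>0}\lambda[-e,e]$, normed so that its unit ball is $D_X\cap[-e,e]$. This ball is closed and bounded in $X$, so $E$ is a Banach space. The set
\[
\Sigma=\{q\in E^*\mid q\geq0\text{ on }K\cap E,\ q(e)=1\}
\]
is convex and $w^*$-compact. If $g\in K^+$, then either $g(e)=0$ and $g$ vanishes on $E$, or $g(e)^{-1}g|_E\in\Sigma$. By the bipolar and Krein--Milman theorems,
\begin{equation}\label{ext}
K\cap E=\{x\in E\mid q(x)\geq0,\ \forall q\in\ext\Sigma\}.
\end{equation}
Choquet's lemma \cite[Proposition 25.13]{Ch} states that the open slices containing an extreme point of a compact convex set form a base of its relative neighborhoods. So, if $U$ is a $w^*$-neighborhood of $f\in\ext\Sigma$, there are $z\in E$ and $\alpha\in\mathbb R$ with $f\in\{q\in\Sigma\mid q(z)<\alpha\}\subset U$. The point $x=z-\alpha e$ satisfies $f(x)<0$, hence $x\notin K$, and
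\begin{equation}\label{slice}
g\in K^+,\ g(x)<0\quad\Longrightarrow\quad g(e)>0\ \text{ and }\ g(e)^{-1}g|_E\in U.
\end{equation}

(i) Take unit vectors $k_n\in K$ which are linearly independent modulo $L$, and let $e=\sum2^{-n}k_n$. Then $L$ has infinite codimension in $E$. By (\ref{ext}), $L$ is the common kernel of the elements of $\ext\Sigma$, so $\ext\Sigma$ contains a linearly independent sequence. Lemma \ref{stable} provides neighborhoods $U_n$ of extreme points, and by (\ref{slice}) the corresponding points $x_n$ have the required property.

(ii) By (i), we may assume that $(K-K)/L$ is finite dimensional. Let $e$ be the sum of finitely many elements of $K$ spanning $K-K$ modulo $L$, so that $E=K-K$. If $\ext\Sigma$ were finite, then $K/L$ would be polyhedral by (\ref{ext}), hence finitely generated. Thus $\ext\Sigma$ is infinite, and it contains a sequence of points with pairwise disjoint $w^*$-neighborhoods. By (\ref{slice}), each $g\in K^+$ is negative at no more than one of the corresponding points $x_n$.\eop

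Assertion (ii) is also a consequence of the theorem of Banakh and Hetman quoted in the introduction. We included the argument because it is short and is used again in Corollary \ref{cstar}.

\begin{thm}\label{class}
Let $X$ be a Banach space.

(i) Every weakly $K$-bounded set is $K$-bounded if and only if $(K-K)/L$ is finite dimensional.

(ii) Every dually $K$-bounded set is $K$-bounded if and only if $K$ is finitely generated modulo $L$.
\end{thm}

\pf For necessity, take $(x_n)$ from the corresponding part of Proposition \ref{seq}. The set $\{n\,d(x_n,K)^{-1}x_n\mid n\geq1\}$ is not $K$-bounded. It is weakly $K$-bounded in the first case, by Lemma \ref{dist}, and dually $K$-bounded in the second.

Suppose now that $Z=K-K$ is finite dimensional modulo $L$, hence closed, and let $A$ be weakly $K$-bounded. Each functional vanishing on $Z$ is bounded on $A$, so the image of $A$ in $X/Z$ is bounded. Write each $a\in A$ as $z_a+b_a$, with $z_a\in Z$ and $\sup_a\|b_a\|<\infty$. Choose a finite dimensional $F\subset L^\perp$ separating the points of $Z/L$. Both $p_F$ and $d(\cdot,L)$ induce norms on $Z/L$, so $d(\cdot,L)\leq Cp_F$ on $Z$ for some $C$. Therefore
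\[
d(z_a,K)=\inf_{k\in K}d(z_a-k,L)\leq C\inf_{k\in K}p_F(a-k)+C\|b_a\|,
\]
and $A$ is $K$-bounded.

Finally, let $K$ be finitely generated modulo $L$ and let $A$ be dually $K$-bounded. For finite dimensional $F$ the cone $F\cap K^+$ is polyhedral, so $S_F$ lies in a polytope contained in $K^+$. On this polytope the concave function $m_A$ is bounded from below by its least value at a vertex. Thus $A$ is weakly $K$-bounded, and (i) applies.\eop

\begin{rmk}\label{compl}
For an incomplete $X$, the theorem holds with the conditions imposed on the closure of $K$ in the completion $\hat X$. Indeed, $K^+$ does not change, and by Lemma \ref{dist} the three properties depend only on the restriction of $m_A$ to $K^+$. Moreover, for $B\subset\hat X$, the set $A=(B+D_{\hat X})\cap X$ satisfies $m_B-\|\cdot\|\leq m_A\leq m_B$.
\end{rmk}

\section{Uniform boundedness in Banach lattices}

In this section $X$ is a Banach lattice and $K$ is its positive cone, unless stated otherwise. We use the following standard facts (see \cite{AB,MN}). The dual $X^*$ is a Dedekind complete Banach lattice, so its band projections form a complete Boolean algebra. We denote by $P_h$ the projection onto the band generated by $h$. If $g_i\uparrow g$ in $X^*$, then $g_i(x)\to g(x)$ for all $x\in X$. For $f\in X^*$, $e\in K$, $g\in K^+$ and $a\in X$,
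\begin{equation}\label{RK}
|f|(e)=\sup f([-e,e]),\quad\|f^+\|=\sup f(K\cap D_X),\quad g(a^-)=\max_{0\leq g'\leq g}\big(-g'(a)\big).
\end{equation}
If the norm of $X$ is order continuous, then its order intervals are weakly compact and $X$ is an ideal of $X^{**}$ (see \cite[Theorem 2.4.2]{MN}). In that case the adjoint of a band projection $P$ on $X^*$ leaves $X$ invariant, and so
\begin{equation}\label{pre}
P=T^*\quad\text{for an operator }T\text{ on }X\text{ with }0\leq T\leq\Id.
\end{equation}

In the next three lemmas, $A$ is a fixed dually $K$-bounded set. The letter $c$ denotes constants which may change from line to line, but do not depend on $a\in A$ or on the index $n$. We often use the following restatement of dual $K$-boundedness:
\begin{equation}\label{mon}
\text{if }f\leq g\text{ in }X^*,\text{ then }f(a)\leq g(a)+c,\quad\forall a\in A.
\end{equation}
The first two lemmas are proved by versions of the classical gliding hump method.

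\begin{lm}\label{hump1}
Let $J$ be an ideal of $X^*$ and let $B$ be the band it generates. There are $w\in J\cap K^+$ and $c$ such that
\[
g(a^-)\leq w(a)+c,\quad\forall a\in A,\ \forall g\in B\cap K^+\cap D_{X^*}.
\]
\end{lm}

\pf We claim that there are $v\in J\cap K^+$, $\eta>0$ and $c$ such that $(v+f)(a)\geq-c$ for all $a\in A$ and all $f\in J\cap K^+$ with $\|f\|\leq\eta$. Otherwise we can choose recursively $f_i\in J\cap K^+$ and $a_i\in A$ with
\[
\|f_i\|\leq2^{-i}\Big(1+\sum_{l<i}\|a_l\|\Big)^{-1},\qquad(f_1+\cdots+f_i)(a_i)<-i.
\]
Then $f=\sum f_i\in K^+$ satisfies $f(a_i)<1-i$ for all $i$, which is impossible.

The claim and (\ref{RK}) give $\eta g(a^-)\leq v(a)+c$ for $g\in J\cap K^+\cap D_{X^*}$. Every positive element of $B$ is the supremum of an increasing net in $J\cap K^+$, so the inequality extends to $B\cap K^+\cap D_{X^*}$. Take $w=\eta^{-1}v$.\eop

The second estimate concerns remainders which need not be small in norm.

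\begin{lm}\label{hump2}
Let $0\leq w_j\uparrow h$ in $X^*$ and let $r$ be a positive integer. There are arbitrarily large $j$ for which, with a suitable $c$,
\[
(h-w_j)(a^-)\leq r^{-1}w_j(a)+c,\quad\forall a\in A.
\]
\end{lm}

\pf Suppose that this fails for every $j\geq j_1$. We construct indices $j_1<j_2<\cdots$, points $a_i\in A$ and functionals $0\leq f_i\leq w_{j_{i+1}}-w_{j_i}$, and we give each $f_i$ one of $r$ colors.

At step $i$, let $G_s$ be the sum of those $f_l$, $l<i$, which have color $s$. Since $G_1+\cdots+G_r\leq w_{j_i}$, by (\ref{mon}) there is $c_i$ with
\[
\min_sG_s(a)\leq r^{-1}w_{j_i}(a)+c_i,\quad\forall a\in A.
\]
Choose $a_i\in A$ such that $(h-w_{j_i})(a_i^-)>r^{-1}w_{j_i}(a_i)+c_i+i$, and then $j_{i+1}>j_i$ such that $(h-w_{j_{i+1}})(|a_i|)\leq1$. By (\ref{RK}) we can take $f_i$ with $f_i(a_i)=-(w_{j_{i+1}}-w_{j_i})(a_i^-)$. Give $f_i$ a color $s$ which minimizes $G_s(a_i)$. Then $(G_s+f_i)(a_i)<1-i$.

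Some color is used infinitely often. The finite sums of the $f_i$ of this color are dominated by $h$; let $f\in K^+$ be their supremum. If $f_i$ has this color, then the terms following it add up to at most $h-w_{j_{i+1}}$, and hence $f(a_i)<2-i$. This contradicts the dual $K$-boundedness of $A$.\eop

\begin{df}
A pair $(P,e)$, where $P$ is a band projection on $X^*$ and $e\in K$, is admissible if $g(e)>0$ for all $g\in P(K^+)\setminus\{0\}$. For such a pair, a sequence $(h_n)\subset P(K^+)$ converges with almost domination to $h\in P(K^+)$ if
\begin{equation}\label{ad}
|h_n-h|(e)\to0\qquad\text{and}\qquad\lim_{M\to\infty}\limsup_{n\to\infty}\|(h_n-Mh)^+\|=0.
\end{equation}
\end{df}

Norm convergence implies (\ref{ad}). Let us call a sequence $(f_n)\subset X^*$ \emph{minorized} if $\liminf_nm_A(f_n)>-\infty$. Constant sequences in $K^+$ are minorized. The property is preserved by finite sums and by multiplication with bounded, eventually nonnegative sequences of scalars.

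\begin{lm}\label{local}
Let $(P,e)$ be admissible and let $(h_n)$ converge with almost domination to $h$. After passing to a subsequence, there are $0\leq w_j\uparrow h$ such that $(P_hh_n-\frac12w_j)_n$ is minorized for every $j$.
\end{lm}

\pf We first argue as in Egorov's theorem. Pass to a subsequence with $|h_n-h|(e)\leq2^{-n}$, and let $T_n$ be the projection onto the band generated by $(|h_n-h|-n^{-1}h)^+$. Put
\[
R_j=P_h\wedge\inf_{n\geq j}(\Id-T_n),\qquad w_j=R_jh.
\]
Since $T_nh\leq n|h_n-h|$, we have $(h-w_j)(e)\leq\sum_{n\geq j}n2^{-n}$. By admissibility, $w_j\uparrow h$. Moreover,
\begin{equation}\label{eg}
|R_jh_n-w_j|\leq n^{-1}w_j,\quad\forall n\geq j.
\end{equation}

Fix $j_0$ and write $f_n=P_hh_n$. Apply Lemma \ref{hump1} to the ideal generated by all the $w_j$. In view of (\ref{mon}), there are $M>0$ and $j_1\geq j_0$ such that, for each $j\geq j_1$ and with $c$ depending on $j$,
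\begin{equation}\label{e1}
g(a^-)\leq Mw_j(a)+c,\quad\forall a\in A,\ \forall g\in P_h(K^+)\cap D_{X^*}.
\end{equation}
By (\ref{ad}), there is a positive integer $\Lambda$ with $\|(f_n-\Lambda h)^+\|\leq(8M)^{-1}$ for large $n$. By Lemma \ref{hump2}, we can now fix $j\geq j_1$ such that
\begin{equation}\label{e2}
\Lambda(h-w_j)(a^-)\leq\tfrac18w_j(a)+c,\quad\forall a\in A.
\end{equation}
We have
\[
0\leq f_n-R_jh_n=(\Id-R_j)f_n\leq\Lambda(h-w_j)+(f_n-\Lambda h)^+.
\]
So (\ref{e1}) and (\ref{e2}) give, for large $n$ and all $a\in A$,
\begin{equation}\label{e3}
(f_n-R_jh_n)(a)\geq-(f_n-R_jh_n)(a^-)\geq-\tfrac14w_j(a)-c.
\end{equation}
Next, Lemma \ref{hump1} for the ideal generated by $w_j$ alone, together with (\ref{mon}), provides $M'>0$ such that
\[
w_j(|a|)=w_j(a)+2w_j(a^-)\leq M'w_j(a)+c,\quad\forall a\in A.
\]
For $n\geq\max\{j,4M'\}$, relation (\ref{eg}) then yields
\[
(R_jh_n)(a)\geq w_j(a)-(4M')^{-1}w_j(|a|)\geq\tfrac34w_j(a)-c.
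\]
Adding this to (\ref{e3}), we get $f_n(a)\geq\frac12w_j(a)-c$ for large $n$ and all $a\in A$. By (\ref{mon}) we may replace $w_j$ with $w_{j_0}$.\eop

For $S\subset X^*$ let $\dir S=\{\|g\|^{-1}g\mid g\in S\setminus\{0\}\}$. We can now prove the main result, in which we use the convention $0/0=0$.

\begin{thm}\label{main}
Let $X$ be a Banach lattice with positive cone $K$, and let $\emptyset\neq S\subset K^+$. Consider the assertions:

(i) $S$ is uniform;

(ii) $S$ is bounded,
\begin{equation}\label{N}
\lim_{k\to\infty}\ \sup_{g\in S}\frac{g(y_k)}{g(y_1+\cdots+y_k)}=0
\end{equation}
for every bounded sequence $(y_k)\subset K$, and
\begin{equation}\label{R}
\lim_{k\to\infty}\ \sup_{g\in S}\frac{|g(u_k)|}{g(e)}=0
\end{equation}
for every $e\in K$ and every weakly null sequence $(u_k)\subset[-e,e]$;

(iii) $S$ is bounded and, for every admissible pair $(P,e)$, each sequence in $\dir P(S)$ has a subsequence which converges with almost domination.

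Then (iii)$\Rightarrow$(i)$\Rightarrow$(ii). If the norm of $X$ is order continuous, the three assertions are equivalent.
\end{thm}

\pf (iii)$\Rightarrow$(i). Suppose that $A=\{a_n\mid n\geq1\}$ is dually $K$-bounded, $(g_n)\subset S$ and $g_n(a_n)\to-\infty$. Put $e=\sum2^{-n}(1+\|a_n\|)^{-1}|a_n|$. The set $\{g\in X^*\mid|g|(e)=0\}$ is a band whose elements vanish on $A$. Let $Q_0$ be the projection onto its disjoint complement. Then $(Q,e)$ is admissible for every band projection $Q\leq Q_0$, and $(Q_0g_n)(a_n)=g_n(a_n)$. We reach a contradiction by showing that a subsequence of $(Q_0g_n)$ is minorized.

\emph{Step 1: we split the sequence according to orders of magnitude.} We construct, by recursion over countable ordinals, pairwise disjoint band projections $P_\alpha\leq Q_0$ and infinite sets $N_\alpha\subset\mathbb N$. At stage $\alpha$, put
\[
Q_\alpha=Q_0-\sup_{\gamma<\alpha}P_\gamma,\qquad\lambda_{\alpha,n}=\|Q_\alpha g_n\|.
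\]
The numbers $\lambda_{\alpha,n}$ are uniformly bounded and nonincreasing in $\alpha$. By diagonalization, choose an infinite set $N$ such that $N\setminus N_\gamma$ is finite for all $\gamma<\alpha$. If $\lambda_{\alpha,n}=0$ for infinitely many $n\in N$, let $N_\alpha$ be the set of these $n$, and stop.

Otherwise, by (iii) and Lemma \ref{local}, there are an infinite set $N_\alpha\subset N$, an element $h_\alpha\in Q_\alpha(K^+)$ and a sequence $0\leq w_{\alpha,j}\uparrow h_\alpha$ with the following properties. Along $N_\alpha$, the sequence $\lambda_{\alpha,n}^{-1}Q_\alpha g_n$ converges with almost domination to $h_\alpha$ and, with $P_\alpha=P_{h_\alpha}\leq Q_\alpha$,
\begin{equation}\label{slack}
\big(P_\alpha g_n-\tfrac12\lambda_{\alpha,n}w_{\alpha,j}\big)_n\ \text{ is minorized for every }j.
\end{equation}
For all $M>0$ we have $0\leq\lambda_{\alpha,n}^{-1}(Q_\alpha-P_\alpha)g_n\leq(\lambda_{\alpha,n}^{-1}Q_\alpha g_n-Mh_\alpha)^+$. So (\ref{ad}) gives
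\begin{equation}\label{small}
\lambda_{\alpha+1,n}/\lambda_{\alpha,n}\to0\quad\text{along }N_\alpha.
\end{equation}
In particular, $P_\alpha g_n\neq0$ for some $n$. Thus $(P_\alpha u)(e)>0$, where $u=\sum2^{-n}g_n$. All finite sums of the numbers $(P_\alpha u)(e)$ are at most $u(e)$, so the construction stops at a countable ordinal $\theta$. From now on $n$ runs through $N_\theta$. Then $Q_\theta g_n=0$, and (\ref{slack}), (\ref{small}) hold for every $\alpha<\theta$.

\emph{Step 2: for all $\beta\leq\alpha\leq\theta$, the sequence $((Q_\beta-Q_\alpha)g_n)$ is minorized.} We use induction on $\alpha$, and we may assume $\beta<\alpha$. If $\alpha=\gamma+1$, then $Q_\beta-Q_\alpha=(Q_\beta-Q_\gamma)+P_\gamma$, and the assertion follows from the induction hypothesis and (\ref{slack}).

Let $\alpha$ be a limit ordinal. The elements $w_{\gamma,j}$ with $\beta\leq\gamma<\alpha$ and $j\geq1$ generate the band $(Q_\beta-Q_\alpha)(X^*)$. Apply Lemma \ref{hump1} to the ideal which they generate. Using (\ref{mon}), we find a nonempty finite set $\Gamma\subset[\beta,\alpha)$, an index $j$ and $M>0$ such that
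\[
g(a^-)\leq M\sum_{\gamma\in\Gamma}w_{\gamma,j}(a)+c,\quad\forall a\in A,\ \forall g\in(Q_\beta-Q_\alpha)(K^+)\cap D_{X^*}.
\]
Let $\tau=(\max\Gamma)+1<\alpha$. Since $\|(Q_\tau-Q_\alpha)g_n\|\leq\lambda_{\tau,n}$, the sequence
\begin{equation}\label{tail}
(Q_\tau-Q_\alpha)g_n+M\lambda_{\tau,n}\sum_{\gamma\in\Gamma}w_{\gamma,j}
\end{equation}
is minorized. For $\gamma\in\Gamma$, (\ref{small}) gives $M\lambda_{\tau,n}\leq M\lambda_{\gamma+1,n}\leq\frac12\lambda_{\gamma,n}$ for large $n$. By (\ref{slack}), the sequence
\begin{equation}\label{head}
P_\gamma g_n-M\lambda_{\tau,n}w_{\gamma,j}
\end{equation}
is therefore minorized too. Finally, $[\beta,\tau)\setminus\Gamma$ is a finite disjoint union of intervals $[\beta',\gamma)$ with $\gamma\in\Gamma$. The corresponding sequences $((Q_{\beta'}-Q_\gamma)g_n)$ are minorized by the induction hypothesis. Adding them to (\ref{tail}) and to the sequences (\ref{head}), we obtain $((Q_\beta-Q_\alpha)g_n)$. This completes the induction.

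The case $\beta=0$, $\alpha=\theta$ gives the desired contradiction.

\medskip

(i)$\Rightarrow$(ii). Taking $A=D_X$, we see that $S$ is bounded. Let $\varepsilon>0$. By Lemma \ref{test}, it suffices to check that the sequences
\[
\varepsilon(y_1+\cdots+y_k)-y_k\qquad\text{and}\qquad\varepsilon e\pm u_k
\]
are weakly eventually positive. Let $g\in K^+$. If $\sum g(y_k)=0$, then $g$ vanishes on the first sequence. If the sum is positive and finite, we use that $g(y_k)\to0$, and if it is infinite, we use that $(g(y_k))$ is bounded. For the other two sequences, either $g(e)>0$ and $g(u_k)\to0$, or $g(e)=0$ and $g(u_k)=0$ for all $k$.

\medskip

(ii)$\Rightarrow$(iii) for an order continuous norm. Let $(P,e)$ be admissible and $(h_n)\subset\dir P(S)$. By (\ref{pre}), the cone $P(K^+)$ is $w^*$-closed, and conditions (\ref{N}), (\ref{R}) pass from $S$ to $P(S)$, hence to $\dir P(S)$.

By (\ref{R}), the operator $\Phi:X\to\ell^\infty$, $\Phi x=(h_n(x))_n$, maps weakly convergent sequences of $[-e,e]$ to norm convergent ones. The Eberlein--\v{S}mulian theorem shows that $\Phi([-e,e])$ is norm compact. Applying the Arzel\`a--Ascoli theorem to the coordinate functionals on this set, we may assume that $(h_n)$ converges uniformly on $[-e,e]$. Every $w^*$-cluster point $h$ of $(h_n)$ belongs to $P(K^+)$ and satisfies $|h_n-h|(e)\to0$, by (\ref{RK}). By admissibility there is only one such point, so $h_n\to h$ in the $w^*$-topology.

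Suppose that the second limit in (\ref{ad}) exceeds some $\delta>0$. Using (\ref{RK}), choose recursively $n_k$ and $y_k\in K\cap D_X$ such that
\[
(h_{n_k}-h)(y_1+\cdots+y_{k-1})\leq1,\qquad h_{n_k}(y_k)-2^kh(y_k)>\delta.
\]
Then $h(y_k)\leq2^{-k}$ for all $k$, so $h_{n_k}(y_1+\cdots+y_k)\leq3$, while $h_{n_k}(y_k)>\delta$. This contradicts (\ref{N}).\eop

In reflexive spaces the criterion is a compactness condition.

\begin{cor}\label{refl}
A bounded set $S\subset K^+$ is uniform whenever $\dir P(S)$ is relatively norm compact for every band projection $P$ on $X^*$. If $X$ is reflexive, this condition is also necessary.
\end{cor}

\pf The first assertion follows from (iii)$\Rightarrow$(i). Let $X$ be reflexive, hence order continuous, and let $S$ be uniform. With $T$ as in (\ref{pre}), the set $T(A)$ is dually $K$-bounded whenever $A$ is, so $P(S)$ is uniform.

Suppose that $\dir P(S)$ is not relatively compact. Then it contains a sequence $(h_n)$ converging weakly to some $h$, for which there are $\delta>0$ and $z_n\in D_X$ with $(h_n-h)(z_n)\leq-\delta$. We may assume that $z_n\to z$ weakly. For $u_n=z_n-z$ we get $\limsup h_n(u_n)\leq-\delta$. Let $e=\sum2^{-n}|u_n|$, so that $\|e\|\leq2$. The sequence $x_n=u_n+\frac\delta4e$ is weakly eventually positive, because a positive functional vanishing at $e$ vanishes at every $u_n$. However, $h_n(x_n)<0$ for large $n$, contrary to Lemma \ref{test}.\eop

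\begin{thm}\label{weak}
In every normed vector lattice with positive cone $K$, a set is dually $K$-bounded if and only if it is weakly $K$-bounded.
\end{thm}

\pf As in Remark \ref{compl}, we may pass to the completion. If $F\subset X^*$ is finite dimensional and $P$ is a band projection, then $\dir P(S_F)$ lies in the unit sphere of the finite dimensional space $P(F)$. So $S_F$ is uniform by Corollary \ref{refl}, and Lemma \ref{dist} applies.\eop

Thus the two counterexamples of \cite{DS} have different causes. In $c_0$, as in every infinite dimensional Banach lattice, the dual and weak notions agree and differ from the strong one. For the ice-cream cone, the weak and strong notions agree and differ from the dual one. Among operator algebras, Theorem \ref{weak} has a converse.

\begin{cor}\label{cstar}
Let $X$ be the self-adjoint part of a unital $C^*$-algebra and let $K$ be its positive cone. Dual and weak $K$-boundedness coincide if and only if the algebra is commutative.
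\end{cor}

\pf In the commutative case $X$ is a Banach lattice. Otherwise there is an irreducible representation of dimension at least two. The unit vectors of a two-dimensional subspace of it define infinitely many pure states, all lying in one finite dimensional subspace $F\subset X^*$. Repeat the proof of Proposition \ref{seq}(ii), with $e$ the unit and with extreme points $f_n$ chosen among these states. It gives a weakly eventually positive sequence $(x_n)$ with $f_n(x_n)<0$. By Lemma \ref{test}, $S_F$ is not uniform.\eop

\begin{examp}
Let $X=L^p(\mu)$, with $\mu$ $\sigma$-finite and $1<p<\infty$. The band projections are the multiplications by characteristic functions, so Corollary \ref{refl} gives the statement announced in the introduction. In particular, every compact set of almost everywhere strictly positive functions is uniform.

In $\ell^2$, the set $\{(t^i)_{i\geq0}\mid0\leq t\leq r\}$ is uniform for $r<1$. Indeed, its normalized restrictions to a set of indices with least element $m$ are dominated by $(r^{i-m})_{i\geq m}$. On the other hand, the compact set $\{0\}\cup\{n^{-1}e_n\mid n\geq1\}$, where $e_n$ are the unit vectors, is not uniform.

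For $X=\ell^1$, the set $\{g\in\ell^\infty\mid1\leq g\leq2\}$ is uniform although it is not compact. Here (iii) holds, since a sequence of normalized restrictions to a fixed set has a pointwise convergent subsequence, which is dominated by twice its limit.
\end{examp}

The next example shows that order continuity cannot be dropped from the implication (ii)$\Rightarrow$(i) of Theorem \ref{main}.

\begin{examp}\label{AM}
Let $X$ consist of the real arrays $(x_{ij})$, $1\leq i<\infty$, $1\leq j\leq\infty$, such that $x_{i\infty}=i\lim_jx_{ij}$ for all $i$ and $\lim_i\sup_j|x_{ij}|=0$. With the supremum norm and the pointwise order, $X$ is a Banach lattice. Its positive functionals are given by the summable nonnegative arrays $\nu$. Let
\[
g(x)=\sum_{i,j<\infty}2^{-i-j}x_{ij},\qquad g_n(x)=g(x)+n^{-1/2}x_{n\infty},\qquad S=\{g_n\mid n\geq1\}.
\]
Conditions (\ref{N}) and (\ref{R}) hold for finite subsets of $K^+$. They hold for $S$ as well, because $g$ is strictly positive, $g_n\geq g$ and $\|g_n-g\|\to0$.

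Fix $e\in K$ with all entries positive. Let $z_n$ have $n$-th row $(1,1,\ldots;n)$ and all other rows zero. Choose $p_n\in K$, supported by the rows $i<n$, with $(p_n)_{i\infty}=n$ for $i<n$ and $g(p_n)\leq1$. For $\nu\in K^+\setminus\{0\}$,
\[
\nu(e+p_n-z_n)\geq\Big(\nu(e)-\sum_{j<\infty}\nu_{nj}\Big)+n\Big(\sum_{i<n}\nu_{i\infty}-\nu_{n\infty}\Big)\geq0
\]
for large $n$. But $g_n(e+p_n-z_n)\leq2\|e\|+1-\sqrt n$, so $S$ is not uniform, by Lemma \ref{test}.
\end{examp}

\section{Applications}

We apply the preceding results first to scalarization in Banach lattices, and then to the embedding problem for an arbitrary cone.

\subsection{Application to scalarization}

In an order continuous lattice, a dually $K$-bounded set can move far from $K$ only where every strictly positive scalarization is large.

\begin{pr}
Let $X$ be an order continuous Banach lattice with positive cone $K$, let $h\in K^+$ be positive on $K\setminus\{0\}$, and let $A$ be dually $K$-bounded. There are $M>0$ and $c$ such that
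\[
d(a,K)\leq Mh(a)+c,\quad\forall a\in A.
\]
In particular, every nonempty sublevel set $\{a\in A\mid h(a)\leq t\}$ is $K$-bounded.
\end{pr}

\pf Write $\Id-P_h=T^*$ as in (\ref{pre}). Then $h(Tx)=0$ for all $x\in K$, so $T=0$ and $h$ generates $X^*$ as a band. Lemma \ref{hump1} for the ideal generated by $h$, together with (\ref{mon}), gives $\|a^-\|\leq Mh(a)+c$. It remains to note that $d(a,K)\leq\|a^-\|$.\eop

Next, we show that lower semicontinuity in the sense of Penot and Th\'era \cite{PT}, taken for the weak topology, can be tested one positive functional at a time.

\begin{pr}
Let $\Omega$ be a metric space, $X$ a Banach lattice with positive cone $K$, $\varphi:\Omega\to X$ and $t_0\in\Omega$. The following are equivalent:

(i) $g\circ\varphi$ is lower semicontinuous at $t_0$ for every $g\in K^+$;

(ii) for every weak neighborhood $U$ of $0$ there is a neighborhood $V$ of $t_0$ with $\varphi(V)\subset\varphi(t_0)+U+K$.
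\end{pr}

\pf Only (i)$\Rightarrow$(ii) needs a proof. Let $t_n\to t_0$, $x_n=\varphi(t_n)-\varphi(t_0)$ and $e=\sum2^{-n}(1+\|x_n\|)^{-1}|x_n|$, so that $\|e\|\leq1$. For each $\varepsilon>0$, the sequence $(x_n+\varepsilon e)$ is weakly eventually positive. If $F\subset X^*$ is finite dimensional, then $S_F$ is uniform, and Lemmas \ref{test} and \ref{dist} give $\inf_{k\in K}p_F(x_n-k)\leq\varepsilon$ for large $n$. This proves (ii).\eop

The equivalence fails for every nonpolyhedral cone in finite dimension. To see this, take $(x_n)$ from Proposition \ref{seq}(ii), and let $\varphi(0)=0$ and $\varphi(1/n)=d(x_n,K)^{-1}x_n$.

\subsection{Embedding results}

Let $K$ again be an arbitrary closed convex cone. Following \cite{DS}, denote by $\mathcal C_{K^+}(X)$ the family of the sets $\tilde A$ with $A$ dually $K$-bounded. It is a monoid under $\tilde A\oplus\tilde B=\widetilde{A+B}$, with neutral element $K$. By separation, $\tilde A\subset\tilde B$ if and only if $m_A\geq m_B$ on $K^+$. Hence the R\aa dstr\"{o}m space $\mathcal G_{K^+}(X)$ generated by this monoid can be identified with the space of the functions $m_A-m_B$ on $K^+$. Its ordering cone $\mathcal K_{K^+}(X)$ then consists of the nonnegative functions.

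For $K$-bounded sets, R\aa dstr\"{o}m's construction \cite{Rad} leads to a normed space (see \cite{DSta}). For dually $K$-bounded sets, two topologies are examined in \cite{DS}. If $K$ is pointed and the two classes of sets differ, then one of these topologies is not linear, and in the other the ordering cone has empty interior. We show that no other choice removes this difficulty.

\begin{thm}
For a Banach space $X$, the following are equivalent:

(i) $K$ is finitely generated modulo $L$;

(ii) there are a normed space $Y$, a closed convex cone $C\subset Y$ and an additive map $\Psi:\mathcal C_{K^+}(X)\to Y$ such that
\[
\tilde A\subset\tilde B\iff\Psi(\tilde A)-\Psi(\tilde B)\in C;
\]

(iii) $\mathcal K_{K^+}(X)$ has an interior point for some linear topology on $\mathcal G_{K^+}(X)$.
\end{thm}

\pf Assume (i). By Theorem \ref{class} and Lemma \ref{dist}, the elements of $\mathcal G_{K^+}(X)$ are bounded on $K^+\cap D_{X^*}$. For the supremum norm over this set, the cone $\mathcal K_{K^+}(X)$ is closed, so (ii) holds with $\Psi(\tilde A)=m_A$. By positive homogeneity, $m_{\{0\}}-m_{D_X}=\|\cdot\|$ is an interior point of this cone, so (iii) holds.

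Assume now that (i) fails, and take a weakly eventually positive sequence $(x_n)\subset X\setminus K$. For every sequence $t=(t_n)$ of positive integers, the set $A_t=\{0\}\cup\{t_nx_n\mid n\geq1\}$ is dually $K$-bounded.

Suppose that (ii) holds. Let $B_n=\{0,x_n\}$ and $v_n=-\Psi(\tilde B_n)$. Since $\Psi(K)=0$ and $K$ is strictly contained in $\tilde B_n$, we have $v_n\in C\setminus-C$. Choose $y_n^*\in C^+$ of norm one with $y_n^*(v_n)>0$. Then $y^*=\sum2^{-n}y_n^*\in C^+$ is positive at every $v_n$. The sum of $t_n$ copies of $\tilde B_n$ is contained in $\tilde A_t$, whence
\[
y^*(\Psi(\tilde A_t))\leq-t_ny^*(v_n),\quad\forall n.
\]
This is impossible if $t$ is chosen with $t_ny^*(v_n)\to\infty$.

Suppose that $v$ is an interior point as in (iii). Take $g_n\in K^+$ with $g_n(x_n)=-1$, and integers $t_n>n\,v(g_n)$. For some $\varepsilon>0$ we have $v+\varepsilon m_{A_t}\geq0$ on $K^+$. Evaluating at $g_n$ gives $t_n/n>v(g_n)\geq\varepsilon t_n$ for all $n$, a contradiction.\eop

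\section{Concluding remarks}

Lower bounds for all positive functionals give a bound in norm only for cones which are finitely generated modulo their lineality space. For lattice cones they always give a bound in the weak topology, and in order continuous lattices Theorem \ref{main} describes exactly how much uniformity they carry. Two problems are not solved here. The first is to describe the uniform sets of an arbitrary Banach lattice, where by Example \ref{AM} conditions (\ref{N}) and (\ref{R}) are not sufficient. The second is to characterize all the cones for which dual and weak cone-boundedness coincide. Theorems \ref{class} and \ref{weak} and Corollary \ref{cstar} answer this for finite dimensional cones, lattice cones and positive cones of unital $C^*$-algebras.

\begin{thebibliography}{99}

\bibitem{AB} C.D. Aliprantis, O. Burkinshaw, \emph{Positive Operators}, Springer, Dordrecht, 2006.

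\bibitem{BH} T. Banakh, I. Hetman, \emph{A ``hidden'' characterization of polyhedral convex sets}, Studia Mathematica, 206 (2011), 63--74.

\bibitem{Ch} G. Choquet, \emph{Lectures on Analysis, Vol. II}, Benjamin, New York, 1969.

\bibitem{DSta} M. Durea, E.-C. Stamate, \emph{An embedding result for a class of epigraphical sets and applications to set optimization}, Journal of Nonlinear and Variational Analysis, 9 (2025), 907--925.

\bibitem{DS} M. Durea, E.-C. Stamate, \emph{Dually cone-boundedness of a set and applications}, arXiv:2601.07517, 2026.

\bibitem{E1} E. Ernst, \emph{A converse of the Gale--Klee--Rockafellar theorem: continuity of convex functions at the boundary of their domains}, Proceedings of the American Mathematical Society, 141 (2013), 3665--3672.

\bibitem{E2} E. Ernst, \emph{Continuity of convex functions at the boundary of their domains: an infinite dimensional Gale--Klee--Rockafellar theorem}, Proceedings of the American Mathematical Society, 145 (2017), 4473--4483.

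\bibitem{Gl} J. Gl\"uck, \emph{Towards a Perron--Frobenius theory for eventually positive operators}, Journal of Mathematical Analysis and Applications, 453 (2017), 317--337.

\bibitem{Gos} P. Goossens, \emph{Hyperbolic sets and asymptotes}, Journal of Mathematical Analysis and Applications, 116 (1986), 604--618.

\bibitem{GJN} C. Guti\'errez, B. Jim\'enez, V. Novo, \emph{A set-valued Ekeland's variational principle in vector optimization}, SIAM Journal on Control and Optimization, 47 (2008), 883--903.

\bibitem{Luc} D.T. Luc, \emph{Theory of Vector Optimization}, Springer, Berlin, 1989.

\bibitem{MN} P. Meyer-Nieberg, \emph{Banach Lattices}, Springer, Berlin, 1991.

\bibitem{PT} J.-P. Penot, M. Th\'era, \emph{Semi-continuous mappings in general topology}, Archiv der Mathematik, 38 (1982), 158--166.

\bibitem{Rad} H. R\aa dstr\"{o}m, \emph{An embedding theorem for spaces of convex sets}, Proceedings of the American Mathematical Society, 3 (1952), 165--169.

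\end{thebibliography}
\end{document}
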